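# The Exact Capacity of the Pathwise Expected Signature for Generic Groups of Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

The SES method for distribution regression encodes a group of $N$ streams by the running average of their signatures. Its universality theorem uses the whole signature, whereas its implementation stops at a level $n$. We determine how many streams a finite level can encode. Let the streams start at the origin and have $d\ge2$ unconstrained channels, let $n\ge3$, and put $D=1+d+\dots+d^{n-1}$. If $N<D$, almost every group of time series with at least $(n-1)Nd$ increments is determined by its encoding, among all groups of the same size and length. If $N\ge D$, then at every length almost every group shares its encoding with a continuum of others, and no later feature map or regressor can restore universality. The same condition $N<D$ characterizes identifiability of Baire-generic groups of Lipschitz paths.

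## 1 INTRODUCTION

In distribution regression on sequential data, one label is attached to a whole group of streams, such as the trajectories of the particles of a gas. Lemercier et al. (2021) proposed a two-stage feature map for this task, called SES. The first stage averages the signatures of the streams up to each time, producing the *pathwise expected signature* (PES). The second stage takes the signature of the PES. They showed that linear models on the result are universal when the inner signature is not truncated.

The cost of SES grows exponentially with the inner level $n$, and their experiments use $n\in\{2,3\}$. Information lost in the first stage cannot be recovered in the second. It is therefore natural to ask how far the universality theorem extends to a fixed $n$.

In this paper we answer the question for generic groups of streams with $d\ge2$ unconstrained channels. For $n\ge3$ and sufficiently long time series, the largest group that the PES determines has exactly
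$$d+d^2+\dots+d^{n-1}$$
streams (Sec. 3.1). The threshold is the same for Lipschitz paths, where both the data and the PES are infinite-dimensional (Sec. 3.2). Consequently an inner level $\log_dN+O(1)$ is necessary and sufficient for SES to be universal on generic groups of $N$ long time series (Sec. 3.3).

### 1.1 Problem definition

Signatures ignore translations, so all streams start at $0\in\mathbb R^d$. The level-$n$ PES of a group $x=(x^1,\dots,x^N)$ is
$$\Phi(x)_t=\frac1N\sum_{p=1}^N S^{\le n}\big(x^p|_{[0,t]}\big).$$
We consider two settings.

- **Time series.** Each stream has $\ell$ increments $v^p_k=x^p_k-x^p_{k-1}$ and is interpolated linearly. The PES is recorded at $k=0,\dots,\ell$, as in Algorithm 1 of Lemercier et al. (2021). A group is a point of $\mathbb R^{Nd\ell}$.
- **Paths.** Each stream is Lipschitz on $[0,1]$, and the PES is recorded at all times. Groups form a Banach space under the Lipschitz norm.

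A group $x$ is *identifiable* if every group $y$ in the same space with $\Phi(y)=\Phi(x)$ is a permutation of $x$. Unless stated otherwise, $d\ge2$ and $n\ge3$.

## 2 THEORETICAL BACKGROUND

### 2.1 Tensors and states

Let $E=\bigoplus_{j=0}^{n-1}(\mathbb C^d)^{\otimes j}$ be the tensor algebra truncated at level $n-1$. Its dimension is $D$. Splitting off the last factor identifies the tensors of levels $1,\dots,n$ with $E\otimes\mathbb C^d$. For $g\in E$ and $w\in\mathbb C^d$ we have
$$g(e^w-1)=g\varphi(w)\otimes w,\qquad \varphi(w)=\sum_{j=0}^{n-1}\frac{w^{\otimes j}}{(j+1)!}.$$
A $d\times d$ matrix $A$ acts on tensors by the Leibniz rule, and we write this action as $A\cdot z$.

The *state* $g^p_t\in E$ of a stream is its signature on $[0,t]$, truncated at level $n-1$. It has constant term $1$. The state of a group is the ordered tuple $g_t=(g_t^1,\dots,g_t^N)$. We write $V_g$ for the span of a tuple $g$.

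### 2.2 One step of the PES

For $g\in E^N$ and $v\in(\mathbb C^d)^N$, put
$$\Psi_g(v)=\sum_p g^p(e^{v^p}-1),\qquad U_g(v)=\operatorname{range}\,d\Psi_g(v).$$
Chen's relation gives, for time series,
$$N(\Phi_{k+1}-\Phi_k)=\Psi_{g_k}(v_{k+1}),\qquad N(\Phi_{k-1}-\Phi_k)=\Psi_{g_k}(-v_k).\tag{1}$$
Note that $d\Psi_g(0)u=\sum_p g^p\otimes u^p$. If the $g^p$ are linearly independent, this map is injective, $U_g(0)=V_g\otimes\mathbb C^d$, and $U$ varies continuously near $(g,0)$.

### 2.3 Standard facts

In finite dimensions, *generic* means outside a proper algebraic subset, which has measure zero. We use the following results.

- A Zariski-dense constructible subset of $\mathbb C^r$ contains a nonempty Zariski-open set. The fibre of a polynomial map through a generic point of $\mathbb C^r$ has dimension $r$ minus the generic rank (Harris, 1992).
- A semialgebraic set with empty interior lies in a proper algebraic subset. A semialgebraic family of nonempty sets over an open set has a $C^1$ selection on a smaller nonempty open set (Bochnak et al., 1998).
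- Near a zero of a complex polynomial $P$, one has $|P|^\theta\le C|dP|$ for some $\theta\in(0,1)$ and $C>0$ (Łojasiewicz, 1965).
- A polygon whose consecutive edges are never parallel is determined among such polygons by its signature, up to translation (Chen, 1958; Hambly and Lyons, 2010).

## 3 METHODS

### 3.1 Groups of time series

**Theorem 3.1.** *Let $d\ge2$ and $n\ge3$.*

1. *If $N<D$ and $\ell\ge(n-1)Nd$, a generic group of time series is identifiable.*
2. *If $N\ge D$ and $\ell\ge1$, a generic group lies on a manifold of dimension greater than $(N-D)d\ell$ on which $\Phi$ is constant.*

*Proof of part 2.* Each increment of $\Phi$ has $dD$ coordinates. The first increment is symmetric, so it lies in a space of dimension $R=\binom{n+d}{d}-1<dD$. Hence
$$\operatorname{rank}d\Phi\le(\ell-1)dD+R<\ell dD.\tag{2}$$
Apply the constant rank theorem at the points of maximal rank. ∎

Part 1 says that this count is the only obstruction. When $N=D-1$ there are only $d$ spare equations per step, and the first step can be heavily underdetermined. We therefore recover the state near the end of the series and then work backwards. The argument rests on the following condition.

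**Definition 3.2.** A tuple $g\in E^N$ with constant terms $1$ is *good* if it is linearly independent and some $\alpha\in E^*$ vanishing on $V_g$ has these properties.

- **(G1)** The linear forms $b_p(u)=\alpha(g^pu)$ on $\mathbb C^d$ are nonzero and pairwise non-proportional.
- **(G2)** The polynomial $w\mapsto\alpha(w^{\otimes(n-1)})$ has no nonzero critical point.
- **(G3)** No $z=g^p\varphi(w)$ with $w\in\mathbb C^d$ satisfies both $\alpha(z)=0$ and $\alpha(A\cdot z)=0$ for all $A$.

Put $k_0=n-2$ if $d=2$ and $n\ge4$, and $k_0=n-1$ otherwise. The next five lemmas assume $N<D$ and are proved in the Appendix.

**Lemma 3.3 (good states).** *Goodness is a Zariski-open condition. For $k\ge k_0$, the state $g_k$ of a generic group is good.*

**Lemma 3.4 (one step forwards).** *Let $g$ be good, and let $h\in E^N$ be linearly independent with constant terms $1$. Call $w$ a partner of $v$ if $\Psi_h(w)=\Psi_g(v)$ and $U_h(w)\subseteq U_g(v)$.*

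1. *If a Zariski-dense set of $v$ have partners, then $h$ is a permutation of $g$.*
2. *If $h=g$, a generic $v$ has no partner other than itself.*

**Lemma 3.5 (one step backwards).** *Let $k>k_0$. For a generic group and every $q$, the only $w\in\mathbb C^d$ such that*
$$A\cdot\big[g_k^q(e^{-w}-e^{-v_k^q})\big]\in U_{g_k}(-v_k)\quad\text{for all }A\tag{3}$$
*is $w=v_k^q$.*

**Lemma 3.6 (the initial steps).** *If $n\ge4$, the map from one stream with $k_0$ increments to its final state is generically an immersion. If $n=3$, a generic ordered group with two increments is determined by $(\Phi_1,g_2)$.*

**Lemma 3.7 (local identifiability).** *If $k\ge k_0+(N-1)dk_0$, the map $(v_1,\dots,v_k)\mapsto(\Phi_1,\dots,\Phi_k)$ is generically an immersion.*

*Proof of Theorem 3.1, part 1.* The non-identifiable groups form a semialgebraic set. Suppose it has nonempty interior. Then on some open set $O$ there is a $C^1$ map $x\mapsto y(x)$ such that $\Phi(y(x))=\Phi(x)$ and $y(x)$ is never a permutation of $x$. Write $w_k$ and $h_k$ for the increments and states of $y$.

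Lemma 3.7 applies with both $k=\ell-1$ and $k=\ell$. Shrink $O$ so that $x$ is generic. Since $d\Phi(y)\,dy=d\Phi(x)$ is injective, $y$ is a local diffeomorphism. After shrinking again, $y$ is generic too.

*The last step.* Fix the first $\ell-1$ increments of $x$ and vary $v=v_\ell$ in a small ball. By Lemma 3.7, the first $\ell-1$ increments of $y$ stay fixed. With $g=g_{\ell-1}$ and $h=h_{\ell-1}$, equation (1) gives
$$\Psi_h(w_\ell(v))=\Psi_g(v).$$
The differential of the right side is generically injective, so $U_h(w_\ell(v))=U_g(v)$.

A real ball is Zariski dense, so $h$ is a permutation of $g$ by Lemma 3.4. This permutation is locally constant in $x$. Shrink $O$ and relabel $y$ so that $h_{\ell-1}=g_{\ell-1}$ on $O$. Part 2 of that lemma and continuity then give $w_\ell=v_\ell$.

*Induction backwards.* Suppose $h_k=g_k$ on $O$, where $k_0<k<\ell$. Then (1) gives
$$\Psi_{g_k}(-w_k)=\Psi_{g_k}(-v_k).$$
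Replace the single stream $y^q$ by $e^{\varepsilon A}y^q$, and let $x$ follow through the local inverse of $y$. At $\varepsilon=0$ the state $g_k^q$ has derivative $A\cdot g_k^q$, and the other states are fixed.

The left side therefore has derivative $A\cdot[g_k^q(e^{-w_k^q}-1)]$. Modulo $U_{g_k}(-v_k)$, the right side has derivative $A\cdot[g_k^q(e^{-v_k^q}-1)]$. So $w_k^q$ satisfies (3). Lemma 3.5 gives $w_k=v_k$, and hence $h_{k-1}=g_{k-1}$.

*The initial steps.* We have reached $h_{k_0}=g_{k_0}$ on $O$. If $n=3$, Lemma 3.6 gives $y=x$.

If $n\ge4$, vary one position $x_j^q$ with $j\le k_0$. The states $h^p_{k_0}$ with $p\ne q$ are fixed, so by Lemma 3.6 the first $k_0$ increments of those $y^p$ are fixed. Levels one and two of $\Phi_j$ give
$$\sum_py_j^p=\sum_px_j^p,\qquad\sum_p|y_j^p|^2=\sum_p|x_j^p|^2.$$
Differentiating yields $\delta y_j^q=\delta x_j^q$ and $\langle y_j^q-x_j^q,\delta x_j^q\rangle=0$. Since $\delta x_j^q$ is arbitrary, $y_j^q=x_j^q$.

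In both cases $y=x$ after relabelling, a contradiction. ∎

**Remark.** Some length assumption is necessary. For $N=D-1$, generic identifiability and (2) force $\ell\ge D-R/d$. Since $R\le d+\frac34d^2+\frac12\sum_{j=3}^nd^j\le\frac23dD$, this gives $\ell\ge D/3$. At full capacity, the length in Theorem 3.1 is therefore within a factor $3(n-1)d$ of optimal.

### 3.2 Groups of Lipschitz paths

In continuous time the count (2) is unavailable, and a competing group may use arbitrary bounded measurable velocities. The threshold is nevertheless unchanged (see Sec. A.6 for the proof).

**Theorem 3.8.** *Let $d\ge2$ and $n\ge3$, and consider groups of $N$ Lipschitz paths.*

1. *If $N<D$, the identifiable groups contain a dense $G_\delta$ set.*
2. *If $N=D$, every group in some nonempty open set shares its PES with a continuum of groups.*
3. *If $N>D$, the conclusion of part 2 holds on a dense open set.*

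*In particular, the identifiable groups form a residual set if and only if $N<D$.*

### 3.3 Consequences for SES

**Corollary 3.9.** *Let $d\ge2$ and $n\ge3$, and consider groups of time series.*

1. *Suppose $N<D$ and $\ell\ge(n-1)Nd$. There is a proper algebraic set $Z$ such that, on any compact set disjoint from $Z$, every continuous permutation-invariant function is a uniform limit of linear functionals of $S^{\le m}(\Phi(x))$. Only the outer level $m$ needs to grow.*
2. *Suppose $N\ge D$, and let the random group $x$ have any compactly supported density. There is a monomial $\psi$ in the entries of one stream such that the label $Y=\frac1N\sum_p\psi(x^p)$ satisfies*
$$\inf_{f\text{ measurable}}\mathbb E\,\big|Y-f(\Phi(x))\big|^2>0.$$

*Proof.* For part 1, let $Z$ contain the non-identifiable groups and those whose mean path has two parallel consecutive increments. Off $Z$, the signature of the polygon $\Phi(x)$ determines its vertices, and hence determines $x$ up to permutation. Linear functionals of the signature form a unital algebra by the shuffle identity, so the Stone–Weierstrass theorem applies.

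For part 2, suppose the infimum vanishes for every monomial. Then each of these countably many labels is almost surely a function of $\Phi(x)$, and together they determine $x$ up to permutation. So $\Phi$ has finite fibres on a set of positive Lebesgue measure. Near a generic density point of that set, $\Phi$ is, in suitable coordinates, a projection with fibres of positive dimension. This contradicts Fubini's theorem. ∎

## 4 RELATED WORK

**Expected signatures.** The full expected signature determines a law under compactness, growth or normalization assumptions (Fawcett, 2002; Chevyrev and Lyons, 2016; Chevyrev and Oberhauser, 2022). Hager and Pelizzari (2026) obtain such results through deterministic augmentations. Lucchese et al. (2025) study estimation of expected signatures, including within SES. Cai (2026) identifies the parameters of mixed fractional Brownian models from finitely many levels. To our knowledge, no exact group-size threshold for the truncated PES has been published.

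**Algebraic recovery of paths.** Améndola et al. (2019) and Pfeffer et al. (2019) study recovery of a path from a terminal signature tensor, and the former also treat mixtures of Brownian motions. The first assertion of Lemma 3.6 belongs to this line of work. A terminal expected signature of level $n$ has only $dD$ nonconstant coordinates, so it cannot identify generic groups once $N\ell>D$. Theorem 3.1 shows that the pathwise construction removes the factor $\ell$.

**Sums over sets.** Wagstaff et al. (2019) bound the dimension needed for sum pooling, and Melánová et al. (2021) study recovery from power sums. The closest general criterion we know is that of Massarenti and Mella (2022). For suitable varieties, it derives identifiability of $N$ summands from non-defectivity for $N+1$ summands. It concerns generic weights, whereas ours are equal, and by (2) no spare summand is available when $N=D-1$.

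We borrow two classical ideas. Comparing the tangent spaces of two decompositions goes back to Terracini; see Chiantini and Ciliberto (2002). The rank stabilization in Lemma 3.7 is familiar from nonlinear observability (Hermann and Krener, 1977).

## 5 EXAMPLES

### 5.1 Capacities at small levels

The table gives the largest $N$ for which generic long groups are identifiable.

| Channels | $n=3$ | $n=4$ | $n=5$ |
|---|---|---|---|
| $d=2$ | 6 | 14 | 30 |
| $d=3$ | 12 | 39 | 120 |
| $d=7$ | 56 | 399 | 2800 |

Theorem 3.1 covers a channel that holds each stream's own irregular time stamps, since increasing stamps form an open set. A shared deterministic clock or a lead-lag transform confines the data to a null set. Our theorems do not cover those cases, which include most of the experiments of Lemercier et al. (2021).

### 5.2 Level two is exceptional

For $n=2$ the formula would predict a capacity of $d$. However, let $Q$ be an orthogonal $N\times N$ matrix fixing $(1,\dots,1)$, and set $y^p=\sum_qQ_{pq}x^q$. This preserves $\sum_px^p_t$ and $\sum_px^p_s\otimes x^p_t$, hence also the level-two PES. Generic groups with $N\ge3$ are therefore not identifiable at level two in any dimension.

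## 6 CONCLUSION

For $d\ge2$ unconstrained channels and $n\ge3$, the truncated PES determines generic groups of long time series, or of Lipschitz paths, exactly up to size $d+\dots+d^{n-1}$. This marks how far the universality of SES extends to a fixed inner level on generic data. The results concern exact identifiability. We have not addressed stability under noise, efficient reconstruction, or the threshold for constrained augmentations.

## A PROOFS

### A.1 Good states

*Proof of Lemma 3.3.*

*Openness.* Homogenize the equations in (G3) to degree $n-1$ in $w$. Their solutions at infinity are exactly the critical points excluded by (G2). By projective elimination, (G1)–(G3) together are Zariski open in $(g,\alpha)$. The pairs with $g$ independent and $\alpha|_{V_g}=0$ form a vector bundle, whose projection is open. So goodness is open.

*Spanning.* Let $s:\mathbb C^{kd}\to E$ send a stream to its final state. Extracting coefficients shows that the span of its image contains all products $v_1^{\otimes a_1}\cdots v_k^{\otimes a_k}$. This is all of $E$ if $k\ge n-1$.

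If $k=n-2$, the span contains all levels below $n-1$, and all products of $n-1$ vectors with two equal adjacent factors. Its annihilator then consists of alternating $(n-1)$-forms, which vanish when $d=2$ and $n\ge4$. So the image of $s$ spans $E$ whenever $k\ge k_0$.

*Reduction to two streams.* For $j<D$, let $I_j$ consist of the tuples $(x^1,\dots,x^j,\alpha)$ such that the $s(x^p)$ are independent and are annihilated by $\alpha\ne0$. This variety is irreducible.

At some point of $I_j$, the function $\alpha\circ s$ has nonzero differential at $x^j$. Otherwise the class of $s$ modulo $s(x^1),\dots,s(x^{j-1})$ would have all its derivatives proportional to itself. It would then stay on one line, giving $D\le j$.

By the implicit function theorem, the map $I_j\to I_{j-1}$ that forgets a stream is dominant. Each condition in Definition 3.2 involves at most two streams. It therefore suffices to exhibit (G1) on $I_2$, and (G2)–(G3) on $I_1$.

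*Examples.* For (G1), take the states $e^{e_1}$ and $e^{e_2}$, and let $\alpha$ be the sum of the coefficients of $e_1\otimes e_2$ and $e_2\otimes e_1$. Then $b_1(u)=u_2$ and $b_2(u)=u_1$.

For (G2)–(G3), take the state $e^{e_1}$. Let $\alpha$ be $(n-1)!$ times the sum of the coefficients of the $e_i^{\otimes(n-1)}$, minus the constant term. The polynomial in (G2) is a multiple of $\sum_iw_i^{n-1}$. Every $z$ with constant term $1$ satisfies $\alpha(\mathrm{Id}\cdot z)-(n-1)\alpha(z)=n-1$, which gives (G3). ∎

The following observation is used in both settings.

**Lemma A.1.** *Let $g$ be good. Let $h^q=\sum_pM_{pq}g^p$ have constant terms $1$, with $M$ invertible. Suppose that*
$$\alpha(h^qu^q)=\sum_pM_{pq}\,b_p(v^p)\quad\text{for all }q\tag{4}$$
*whenever $v^p=\sum_qM_{pq}u^q$. Then $h$ is a permutation of $g$.*

*Proof.* Comparing the dependence on $v^p$ gives $M_{pq}b_p=(M^{-1})_{qp}\,\alpha(h^q\,\cdot\,)$. By (G1), each column of $M$ has at most one nonzero entry. The constant terms force that entry to be $1$. ∎

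### A.2 One step forwards

Fix a good $g$ and its functional $\alpha$. Choose $L_p\in E^*$ with $L_p(g^q)=\delta_{pq}$, and put
$$\Gamma_p(v,u)=\tfrac12\big(b_p(v)u+b_p(u)v\big).$$
For a covector $a$ on $\mathbb C^d$ and small $v$, there are unique covectors $c_p=c_p(a,v)$ such that
$$\lambda_{a,v}=\alpha\otimes a+\sum_pL_p\otimes c_p$$
annihilates $U_g(v)$. Indeed, this is a square linear system whose matrix at $v=0$ is the identity. The expansion $d(e^v)u=u+\frac12(vu+uv)+O(|v|^2)$ gives
$$c_p=-a\circ\Gamma_p(v^p,\cdot)+O(|v|^2).\tag{5}$$

*Proof of Lemma 3.4.* We first prove a claim: for generic $v$, if $w_j$ is a partner of $t_jv$ and $0\ne t_j\to0$, then $w_j\to0$.

Fix $q$, abbreviate $w=w_j^q$ and $t=t_j$, and put
$$P(w)=\alpha(h^q\varphi(w)),\qquad Q_p(w)=L_p(h^q\varphi(w)).$$
Since $\lambda_{a,tv}$ annihilates $U_h(w_j)$, we have, for all $a$,
$$P(w)\,a+a(w)\,dP(w)+\sum_p\big[Q_p(w)\,c_p+c_p(w)\,dQ_p(w)\big]=0,\tag{6}$$
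where $c_p=O(t)$. For $w\ne0$, the linear map sending a scalar $\rho$ and a covector $\eta$ to $a\mapsto\rho a+a(w)\eta$ is injective, because $d\ge2$.

*The points $w$ stay bounded.* Otherwise divide (6) by $|w|^{n-1}$ and pass to a subsequential limit. The leading part of $P$ is $\alpha(w^{\otimes(n-1)})/n!$, and the limit gives it a nonzero critical point. This contradicts (G2). The same reasoning shows that the critical set of $P$ is bounded. Being a complex affine variety, it is finite.

*No nonzero limit occurs.* Suppose $w\to w_*\ne0$ along a subsequence. Equation (6) gives $P(w)=O(t)$ and $dP(w)=O(t)$. So $w_*$ is a critical zero of $P$, and the Łojasiewicz inequality improves the first bound to $P(w)=o(t)$.

Fix $a\neq0$ with $a(w_*)=0$, and approximate it by covectors vanishing at $w$. Divide (6) by $t$ and use (5). In the limit,
$$\sum_p\big[Q_p(w_*)\,\gamma_p+\gamma_p(w_*)\,dQ_p(w_*)\big]=0,\qquad\gamma_p=b_p(v^p)\,a+a(v^p)\,b_p.\tag{7}$$

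The inclusion $U_h(w_j)\subseteq U_g(tv)$ also passes to the limit. Contracting the last tensor factor with $a$ shows that $h^q\varphi(w_*)\in V_g$. This tensor is nonzero, so $Q_p(w_*)\ne0$ for some $p$.

It follows that (7) is a nontrivial linear condition on $v$. To see this, let only $v^p$ be nonzero, and choose it so that $\gamma_p$ is a nonzero multiple of $a$. If $b_p$ is proportional to $a$, take $a(v^p)\ne0$. Otherwise take $a(v^p)=0\ne b_p(v^p)$. The left side of (7) is then $Q_p(w_*)\gamma_p\ne0$.

The candidates $(q,w_*)$ form a finite set independent of $v$. A generic $v$ violates all the corresponding conditions, which proves the claim.

*Part 1.* The set of $v$ with a partner is constructible, so it contains a nonempty Zariski-open set. For generic $v$, the point $tv$ therefore has a partner for all but finitely many $t$. By the claim these partners tend to $0$ with $t$. Since $d\Psi_h(0)$ is injective, they are $O(t)$.

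Pass to a subsequence with $w_j/t_j\to u$. Then $\sum_qh^q\otimes u^q=\sum_pg^p\otimes v^p$. As $v$ is generic, $V_g\subseteq V_h$. Hence $h^q=\sum_pM_{pq}g^p$ with $M$ invertible, and $v^p=\sum_qM_{pq}u^q$.

Apply $\alpha\otimes\mathrm{id}$ to $\Psi_h(w_j)=\Psi_g(t_jv)$. The linear terms vanish. Dividing by $t_j^2$ gives
$$\sum_q\Big[\alpha(h^qu^q)-\sum_pM_{pq}b_p(v^p)\Big]u^q=0$$
for generic $u$, hence for all $u$. For $i\ne i'$, the coefficient of $u^r_iu^q_{i'}$ in component $i'$ is the coefficient of $u_i^r$ in the $q$-th bracket. Since $d\ge2$, all brackets vanish, and Lemma A.1 applies.

*Part 2.* Otherwise, for generic $v$ and all small $t\ne0$, the point $tv$ has a partner different from itself. These partners tend to $0$, contradicting the injectivity of $\Psi_g$ near $0$. ∎

We also need an infinitesimal version.

**Lemma A.2.** *Let $g$ be good and let $\delta g\in E^N$ have constant terms $0$. If $\sum_q\delta g^q(e^{v^q}-1)\in U_g(v)$ for all small $v$, then $\delta g=0$.*

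*Proof.* To first order, $\sum_q\delta g^q\otimes v^q\in V_g\otimes\mathbb C^d$. So $\delta g^q=\sum_pC_{pq}g^p$ for some matrix $C$. Apply $\lambda_{a,v}$ and take quadratic terms, using (5):
$$\tfrac12\sum_q\alpha(\delta g^qv^q)\,v^q=\sum_{p,q}C_{pq}\Gamma_p(v^p,v^q).$$
For $p\ne q$, the terms bilinear in $(v^p,v^q)$ give $C_{pq}b_p+C_{qp}b_q=0$. By (G1), $C$ is diagonal. The constant terms then force $C=0$. ∎

### A.3 One step backwards

*Proof of Lemma 3.5.* The complex groups for which the assertion fails form a constructible set. It suffices to show that this set misses a neighbourhood of one point. Choose a point with $v_k=0$ and with $g=g_k=g_{k-1}$ good.

Suppose a sequence of groups tends to this point, with solutions $w\ne v_k^q$ of (3) for a fixed $q$. Along a subsequence, a rescaling of $g_k^q(e^{-w}-e^{-v_k^q})$ converges to a tensor $z\otimes u$ with $u\ne0$. There are three cases.

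- If $|w|\to\infty$, divide by $|w|^n/n!$. Then $z=u^{\otimes(n-1)}$.
- If $-w\to u\ne0$, do not rescale. Then $z=g^q\varphi(u)$.
- If $w\to0$, divide by $|w-v_k^q|$. Then $z=g^q=g^q\varphi(0)$.

In the limit, $A\cdot(z\otimes u)\in V_g\otimes\mathbb C^d$. Applying $\alpha\otimes\mathrm{id}$ gives
$$\alpha(A\cdot z)\,u+\alpha(z)\,Au=0\quad\text{for all }A.$$
Choosing $Au$ independent of $u$ gives $\alpha(z)=0$. Then $\alpha(A\cdot z)=0$ for all $A$. This contradicts (G2) in the first case and (G3) in the other two. ∎

### A.4 The initial steps

*Proof of Lemma 3.6 for $n=3$.* The state of a stream determines $x_2$ and $x_1\wedge x_2$. So any competitor has $y_2^p=x_2^p$ and $y_1^p=x_1^p+s_px_2^p$. Suppose $J=\{p:s_p\ne0\}$ has $j\ge1$ elements. Then $(y^p_1)_{p\in J}$ and $(x^p_1)_{p\in J}$ lie in the same fibre of the map $(a^p)\mapsto\sum_{p\in J}e^{a^p}$, truncated at level three.

The generic rank $\rho_j$ of this map is the dimension of a sum of $j$ generic tangent spaces to $\{e^a\}$. It starts at $\rho_1=d\ge2$. It increases strictly until it reaches the dimension of the span of all the tangent spaces, which is
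$$d+\tbinom{d+1}2+\tbinom{d+2}3>d+d^2\ge N.$$
Hence $\rho_j>j$.

For generic $(x_1^p)_{p\in J}$, the fibre has dimension $jd-\rho_j$. The tuples $(x_2^p)_{p\in J}$ with $x_2^p=(y_1^p-x_1^p)/s_p$ therefore form a set of dimension at most $jd-\rho_j+j<jd$. Taking the union over $J$ proves the assertion.

*Proof for $n\ge4$.* Let $\xi$ be a piecewise linear variation that fixes the final state to first order. It vanishes at both endpoints. Put $m=n-2$.

*Planar streams.* If $\Theta$ is a polynomial of degree at most $n-2$, the integral of $\Theta(x)$ against the second coordinate of $x$ is a linear functional of the state. Taking its first variation gives
$$\int\psi(x)\det(\xi,\dot x)\,dt=0\quad\text{whenever }\deg\psi\le m-1.\tag{8}$$

We claim that for a generic planar polygon with $m$ edges, (8) and $\xi_0=0$ force $\xi$ to be parallel to $v_j$ along edge $j$, for every $j$. This is a rank condition on the affine functions $\beta_j=\det(\xi,v_j)$, where $\beta_1$ vanishes at the start. So it suffices to check the polygon $x_j=(j,j^2)$.

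Let $H_j$ be an affine equation of edge $j$. It has no zero in the interior of another edge. Since $\beta_1$ does not change sign, taking $\psi=\prod_{i\ne1}H_i$ gives $\beta_1=0$. For $j\ge2$, take $\psi$ to be $\prod_{i\ne1,j}H_i$ times an affine extension of $\beta_j$. This gives $\beta_j=0$ and proves the claim.

In particular, $\xi$ vanishes at the interior vertices. This settles $d=2$, where $k_0=m$.

*Higher dimensions.* Let $d\ge3$ and $k=k_0=m+1\ge3$. Apply the claim to the image of a generic stream under a generic linear map $\mathbb R^d\to\mathbb R^2$ that kills $v_k$. The last edge contributes nothing to (8). Letting the linear map vary, we obtain
$$\xi_j\in\mathbb Rv_k\quad(j\le k-2),\qquad\xi_{k-1}\in\operatorname{span}(v_{k-1},v_k).$$
Reversing time inverts the state, so likewise
$$\xi_j\in\mathbb Rv_1\quad(j\ge2),\qquad\xi_1\in\operatorname{span}(v_1,v_2).$$
Any three increments of a generic stream are independent. Hence $\xi=0$. ∎

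### A.5 Local identifiability

*Proof of Lemma 3.7.* Let $r_k$ be the generic dimension of the kernel of the differential of $(\Phi_1,\dots,\Phi_k)$. Level one alone gives $r_{k_0}\le(N-1)dk_0$. It suffices to show that for $k\ge k_0$ we have $r_{k+1}\le r_k$, with equality only if $r_k=0$.

By (1), a kernel vector at length $k+1$ consists of a kernel vector at length $k$ and a variation $\delta v$ of $v=v_{k+1}$ satisfying
$$\sum_p\delta g_k^p(e^{v^p}-1)+d\Psi_{g_k}(v)\,\delta v=0.$$
The map $d\Psi_{g_k}(v)$ is generically injective. So restriction of kernel vectors is injective, and $r_{k+1}\le r_k$.

Suppose equality holds. Then, at a generic group of length $k$, every kernel vector extends for generic $v$. By continuity of $U_{g_k}$, the hypothesis of Lemma A.2 holds. Thus $\delta g_k=0$.

If $\delta g_j=0$ with $k_0<j\le k$, the second identity in (1) gives $d\Psi_{g_j}(-v_j)\,\delta v_j=0$. This map is injective when $v_j=0$ and $g_{j-1}$ is good, hence generically. So $\delta v_j=0$ and $\delta g_{j-1}=0$.

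We arrive at $\delta g_{k_0}=0$ and $\delta\Phi_1=0$. By Lemma 3.6, the differential of $(\Phi_1,g_{k_0})$ is generically injective; for $n=3$ this uses the constant rank theorem. The kernel vector therefore vanishes, and $r_k=0$. ∎

### A.6 Lipschitz paths

In this section all states are real. They solve $\dot g^p=g^p\dot x^p$. Two groups $x,y$ with states $g,h$ have the same PES exactly when
$$\sum_ph^p\otimes\dot y^p=\sum_pg^p\otimes\dot x^p\quad\text{almost everywhere}.\tag{9}$$

A polynomial in $g_t$ is continuous in $x$ and polynomial along every line in the space of groups. If it is nonzero at one group, it is therefore nonzero on a dense open set.

*Proof of Theorem 3.8, part 1.* Each of the following countably many conditions holds on a dense open set.

- **(a)** For a given rational $t\in(0,1)$, the state $g_t$ is good.
- **(b)** For a given rational $t\in(0,1)$, the limit points of $(x_{t+s}-x_t)/s$ as $s\downarrow0$ span $\mathbb R^{Nd}$.
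- **(c)** For a given integer $j\geq1$, no two streams meet at any time in $[1/j,1]$.

Condition (a) follows from Lemma 3.3. Conditions (b) and (c) are clearly open in the Lipschitz norm.

For the density of (b), choose $s_j\downarrow0$ with $s_{j+1}/s_j\to0$ along which the quotients converge, say to $u$. Perturb the velocity on $(t+s_{j+1},t+s_j]$ by $\varepsilon f_j$, where $f_j$ cycles through $0$ and a basis. The limit points then include all the vectors $u+\varepsilon f_j$, and these span.

For the density of (c), note that the Lipschitz curve $(x^p_t-x^q_t)/t$, $t\in[1/j,1]$, has null image because $d\ge2$. So a small linear drift removes all meetings.

Let $x$ satisfy all these conditions, and let $\Phi(y)=\Phi(x)$. Write $\Delta$ for increments over $[t,t+s]$. Integrating (9) gives
$$\sum_qh_t^q\otimes\Delta y^q=\sum_pg_t^p\otimes\Delta x^p+O(s^2).\tag{10}$$
By (b), $V_{g_t}\subseteq V_{h_t}$ at rational times. By (a), the two spans are equal there.

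Fix a rational $t$. By continuity the spans agree on a neighbourhood of $t$. There $h^q=\sum_pM_{pq}g^p$, with $M$ invertible and Lipschitz in time. Apply the functional $\alpha$ of $g_t$ to this identity at time $t+s$:
$$\alpha(h_t^q\Delta y^q)=\sum_pM_{pq}(t)\,b_p(\Delta x^p)+O(s^2).$$
Equation (10) gives $\Delta y=M(t)^{-1}\Delta x+O(s^2)$. Dividing by $s$ and using (b) yields (4). By Lemma A.1, $h_t$ is a permutation of $g_t$.

By continuity, the two groups occupy the same multiset of positions at every time. By (c), the matching is constant on $(0,1]$. So $y$ is a permutation of $x$.

*Proof of part 3.* States span $E$, so on a dense open set the first $D$ states form a basis at time $1$. They then form a basis throughout some interval $[\tau,1]$.

Keep $y=x$ up to time $\tau$. Afterwards put $y^N_t=x^N_t+\varepsilon(t-\tau)e_1$, and $y^p=x^p$ for $D<p<N$. Solve (9) for $\dot y^1,\dots,\dot y^D$ and substitute into $\dot h^p=h^p\dot y^p$. The result is an ordinary differential equation, bounded and measurable in $t$ and smooth in $(h,\varepsilon)$ near the solution $h=g$, $\varepsilon=0$. It has a solution on $[\tau,1]$ for all small $\varepsilon$, and distinct $\varepsilon$ give distinct groups.

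*Proof of part 2.* When $N=D$, equation (9) determines $\dot y$ as long as the states form a basis. We construct a crossing of the singular set at which solutions branch, and show that the branching survives perturbation.

*A singular state.* Take good real states $\bar g^1,\dots,\bar g^{D-1}$ of polygons. Their functional $\alpha$ is unique up to scale, so we may take it real. Since $b_1\ne0$ and $d\ge2$, there is a small $u\ne0$ such that $\bar g^D=\bar g^1e^u$ lies in $\ker\alpha$ and differs from the other states.

Thus $\sum_p\kappa_p\bar g^p=0$ with $\kappa_D=1$. At least two other coefficients are nonzero, since all the states are distinct and have constant term $1$. Relabel them $\kappa_1,\kappa_2$. By (G1) we can choose velocities $\bar u^p$, zero for $p>2$, with
$$\big(\kappa_pb_q(\bar u^p)\big)_{p,q\le2}=\operatorname{diag}(-2,3).$$
The operator $B\xi=\sum_{p\le2}\kappa_pb_p(\xi)\bar u^p$ on $\mathbb R^d$ has trace $1$, and its nonzero eigenvalues are $-2$ and $3$.

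Let $Z(g)$ be the square matrix with columns $g^p$. Its adjugate at $\bar g$ is $c\,\kappa\otimes\alpha$ for some $c\ne0$. Hence $c^{-1}\det Z$ has derivative $\operatorname{tr}B=1$ at $s=0$ along the curve $(\bar g^pe^{s\bar u^p})_p$.

*An open set of groups.* Choose a reference group whose states on $[1-2\eta,1]$ are $\bar g^pe^{(t-1+\eta)\bar u^p}$. Let $x$ be any group within Lipschitz distance $\varepsilon$ of it. Below, $o(1)$ denotes quantities that are uniformly small when first $\eta$ and then $\varepsilon$ are small.

The function $c^{-1}\det Z(g_t)$ has derivative $1+o(1)$ on this interval and vanishes at some $\tau\in(1-2\eta,1)$. Put $s=t-\tau$ and $s_1=1-\tau$.

We seek a competitor with state $h=g+f$. Equation (9) and the state equation become
$$\dot y=\dot x-Z(h)^{-1}Z(f)\dot x,\qquad \dot f^p=f^p\dot x^p-h^p\big(Z(h)^{-1}Z(f)\dot x\big)^p.\tag{11}$$
In the region $|f|\le\eta s$ we have $c^{-1}\det Z(h)=s(1+o(1))$. So $sZ(h)^{-1}=\kappa\otimes\alpha+o(1)$, and
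$$s\dot f=Lf+o(1)|f|,\qquad(Lf)^p=-\kappa_p\bar g^p\sum_q\alpha(f^q)\bar u^q.$$
The operator $L$ factors through $\mathbb R^d$, and composing its two factors in the opposite order gives $-B$. So $L$ has the simple eigenvalue $2$, and its other eigenvalues are $-3$ and $0$.

*Branching solutions.* Choose coordinates $f=(f_+,f_-)$ with $Lf=(2f_+,L_-f_-)$, and a Euclidean norm with $\langle L_-f_-,f_-\rangle\le|f_-|^2$. Take $\eta$ and $\varepsilon$ small enough that the error term is at most $|f|/10$. Within the region $|f|\le\eta s$, the cone $|f_-|\le f_+$ is then forward invariant. In this cone,
$$f_+\le s\dot f_+\le3f_+,$$
so $f_+/s$ is nondecreasing.

Fix $0<\rho<\eta s_1/2$ and $\sigma\in(0,s_1)$. Start (11) at $s=\sigma$ from $f=(\theta,0)$. For small $\theta>0$ the solution reaches $s_1$ with $f_+(s_1)<\rho$. Every such solution satisfies $f_+/s\le\rho/s_1$ throughout. It therefore stays a fixed distance inside the region, and $\theta\le\sigma\rho/s_1$. Increasing $\theta$ and using continuous dependence, we obtain a solution with $f_+(s_1)=\rho$.

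These solutions have uniformly bounded derivatives. Letting $\sigma\downarrow0$ along a subsequence gives a solution of (11) on $(0,s_1]$ with $|f|\le\eta s$ and $f_+(s_1)=\rho$. The corresponding $\dot y$ is bounded.

Set $y=x$ up to time $\tau$ and continue with this velocity. Then $y$ is a Lipschitz group, its state is $g+f$, and (9) holds. Distinct values of $\rho$ give distinct final states, so $x$ shares its PES with a continuum of groups. ∎
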